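\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{\bf A short proof of universal approximation\\ for relation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altabaa and Lafferty showed that inner products of two multi-layer perceptrons approximate every continuous relation function, and that one perceptron suffices when the relation is symmetric and positive definite. This note obtains both statements from one explicit formula, using only uniform continuity and the square root of a matrix. The error bound holds at every point, and the number of neurons for a general relation falls from $\bigO(\delta^{-2d})$ to the optimal order $\bigO(\delta^{-d})$, where $\delta$ is the scale of continuity and $d$ the dimension. Their spectral bound for symmetric relations is derived from a single algebraic identity, which accounts for a term omitted in the original argument. The results on reproducing kernels and attention follow as corollaries.
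\end{abstract}

\section{Introduction}

This note concerns the approximation of a relation function $r:\X\times\X\to\R$ by an inner product $\ip{\phi(x)}{\psi(y)}$ of multi-layer perceptrons (MLPs). Siamese networks \citep{bromley} compare objects through a single encoder, $\phi=\psi$, while attention \citep{vaswani} uses separate encoders for queries and keys. The main result of \citet{al} is that the first model is universal for symmetric positive-definite relations and the second for continuous relations, with bounds on the number of neurons. Our purpose is to give a simpler proof.

Earlier proofs mostly separate the variables by one approximation theorem and then realize the factors by another. For positive-definite relations, \citet{okuno} and \citet[Section 2]{al} combine the theorem of \citet{mercer} with the universal approximation theorem \citep{cybenko}. For general relations, \citet{wright} use the Stone--Weierstrass theorem in the first step, and \citet{shevkunov} argue similarly. These two arguments do not bound the size of the network. \citet{li} obtain rates for H\"older relations from a finite-rank approximation and the deep ReLU approximation theorem of \citet{shen}.

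The closest argument to ours is that of \citet[Section 3]{al}, from which we take the idea of tabulating $r$ at finitely many points. They locate the nearest sample point with the Voronoi network of \citet{wu}, which compares all pairs of points, then factor the table and discard the null set where ties occur. That network was designed for scattered data. Here the sample points are ours to choose, so we can use the older observation that two layers of threshold neurons recognize a box \citep{lippmann,blum}. This removes the pairwise comparisons and the ties. Moreover, tabulation preserves positive definiteness, so the symmetric case needs only one more sentence. The results are as follows.

\noindent{\it\bfseries General relations.} Theorem~\ref{thm:main} proves both universality statements, with explicit weights and without appeal to any approximation theorem. It contains the asymmetric theorem of \citet{al}, with the same depth and activation function and a smaller neuron count.

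\noindent{\it\bfseries Symmetric relations.} Theorem~\ref{thm:spectral} proves their bound in terms of the spectrum of $r$, with the same constant, for the sup-norm and for every $L^p$ norm with $p\ge2$. For $1\le p<2$ we obtain the constant $5$ in place of $4$, and we show that at $p=1$ the hypotheses do not imply the constant $4$.

\noindent{\it\bfseries Kernels and attention.} Corollaries~\ref{cor:rkbs} and~\ref{cor:attention} recover their two remaining theorems from Theorem~\ref{thm:main}.

\section{Function class of general inner product relations}

We treat symmetric and asymmetric relations together, since they will differ only in the last linear map of the network.

\textbf{Preliminaries: relations.} Throughout, $\X\subset\R^d$ is compact with diameter $D$. If $r:\X\times\X\to\R$ is continuous and $\eps>0$, uniform continuity gives $\delta=\delta(\eps)\in(0,1]$ such that
\begin{equation}\label{eq:delta}
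|r(x,y)-r(x',y')|\le\eps\qquad\text{whenever }\norm{x-x'}_2\le\delta\text{ and }\norm{y-y'}_2\le\delta .
\end{equation}
We call $r$ \emph{symmetric positive definite} if every matrix $(r(s_i,s_j))_{i,j\le n}$ with $s_i\in\X$ is symmetric and positive semidefinite. Every kernel with a Mercer expansion has this property. So does every pointwise limit of functions $\ip{\phi(x)}{\phi(y)}$, which makes the property necessary for approximation with one encoder.

\textbf{Preliminaries: networks.} As in \citet[Section 3]{al}, a neuron applies the threshold function $\sigma(t)=\mathbf 1\{t\ge0\}$ to an affine function of the preceding layer.

\begin{theorem}[Universality of inner product relations]\label{thm:main}
Let $r$ be continuous and let $\eps,\delta$ satisfy~\eqref{eq:delta}. There are an integer $n\le(2+D\sqrt d/\delta)^d$, a two-layer MLP $\eta:\X\to\R^n$ with $(2d+1)n=\bigO(\delta^{-d})$ neurons, and $n\times n$ matrices $L_\phi,L_\psi$ such that $\phi=L_\phi\eta$ and $\psi=L_\psi\eta$ satisfy
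\[
|r(x,y)-\ip{\phi(x)}{\psi(y)}|\le\eps\qquad\text{for all }x,y\in\X .
\]
If $r$ is symmetric positive definite, one can take $\phi=\psi$.
\end{theorem}

\begin{proof}
Put $h=\delta/\sqrt d$. The cubes $Q_a=a+[0,h)^d$, $a\in h\mathbb Z^d$, partition $\R^d$ and have diameter $\delta$. Keep the $n\le(2+D/h)^d$ cubes that meet $\X$, pick $s_a\in Q_a\cap\X$ in each, and define
\[
R_{ab}=r(s_a,s_b),\qquad
\eta_a(x)=\sigma\Big(\sum_{k=1}^d\big[\sigma(x_k-a_k)-\sigma(x_k-a_k-h)\big]-d\Big).
\]
This network has $2dn$ neurons in its first layer and $n$ in its second. The $k$th bracket is the indicator of $a_k\le x_k<a_k+h$, so $\eta_a$ is the indicator of $Q_a$. Hence for $x\in Q_a\cap\X$ and $y\in Q_b\cap\X$,
\[
\ip{\eta(x)}{R\,\eta(y)}=r(s_a,s_b),
\]
which is within $\eps$ of $r(x,y)$ by~\eqref{eq:delta}. Take $L_\phi=I$ and $L_\psi=R$. If $r$ is symmetric positive definite, then $R$ is symmetric positive semidefinite, and we take $L_\phi=L_\psi=R^{1/2}$ instead.
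\end{proof}

The corresponding theorem of \citet[Section 3]{al} asserts the error bound almost everywhere, with $\bigO(\delta^{-2d})$ neurons and output dimension $\bigO(\delta^{-d})$. Nothing is lost if their exponent $\dim(\X)$ is read as an intrinsic dimension. A ball of radius $\delta$ meets at most $(2+2\sqrt d)^d$ cubes, so $n=\bigO(\delta^{-k})$ whenever $\X$ can be covered by $\bigO(\delta^{-k})$ such balls. The next two remarks are complements to the theorem.

\begin{remark}[Continuous activations]\label{rem:relu}
With one more layer, the theorem holds for the ReLU activation $\rho(t)=\max(t,0)$. Use cubes of side $\delta/(2d)$, number the sample points $s_1,\dots,s_n$, and set
\[
b_i(x)=\rho\big(2-2\norm{x-s_i}_1/\delta\big),\qquad
c_i=\rho(1-b_1-\dots-b_i),\qquad \eta_i=c_{i-1}-c_i ,
\]
where $c_0=1$. Since $|t|=\rho(t)+\rho(-t)$, this takes $\bigO(\delta^{-d})$ neurons. At each $x\in\X$ some $b_i(x)\ge1$, so $c_n(x)=0$. Thus the $\eta_i(x)$ are nonnegative, sum to $1$, and vanish unless $\norm{x-s_i}_2<\delta$. Consequently $\ip{\eta(x)}{R\,\eta(y)}$ is a convex combination of numbers within $\eps$ of $r(x,y)$, and the same choices of $L_\phi,L_\psi$ work. This is an additive form of the usual telescoping partition of unity \citep[Theorem 2.13]{rudin}.
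\end{remark}

\begin{remark}[Optimality]
The order $\delta^{-d}$ cannot be improved for general relations, by the standard singular value bound on approximate rank \citep[see, e.g.,][]{klivans}. In $[0,1]^d$ take $n=2^{kd}$ grid points $s_i$ with spacing $2^{-k}=4\eps$. Let $H$ be a Sylvester--Hadamard matrix, so that $H_{ij}=\pm1$ and $H^\top H=nI$, and put
\[
r(x,y)=\sum_{i,j}H_{ij}\,\rho\big(2\eps-\max\{\norm{x-s_i}_2,\norm{y-s_j}_2\}\big).
\]
At most one summand is nonzero at any point, and each is $1$-Lipschitz for the maximum of the two distances. So~\eqref{eq:delta} holds with $\delta=\eps$. For any uniform $\eps$-approximation, the matrix $M_{ij}=\ip{\phi(s_i)}{\psi(s_j)}$ satisfies
\[
n^2\eps^2\ \ge\ \norm{2\eps H-M}_F^2\ \ge\ 4\eps^2n\,(n-\operatorname{rank}M),
\]
as one sees by applying $2\eps H-M$ to an orthonormal basis of $\ker M$. Hence $\operatorname{rank}M\ge\frac34(4\delta)^{-d}$. This bounds from below both the output dimension and the width of the last layer of $\eta$. The exponent $2d$ survives in our construction as the number of entries of $R$.
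\end{remark}

\section{Spectral bound for symmetric inner product relations}

For symmetric relations, \citet[Section 2]{al} express the size of the network through the spectrum of $r$ and the efficiency of a given class of networks. We now prove that bound. Like them, we approximate each eigenfunction separately; the difference lies in the error estimate.

\textbf{Preliminaries: norms and kernels.} In this section $\norm{\cdot}$ is either the sup-norm ($p=\infty$) or the $L^p(\mu)$ norm for a Borel probability measure $\mu$, with $\mu\otimes\mu$ used on $\X\times\X$. The normalization of $\mu$ is implicit in the original proof, which bounds $\norm{\cdot}$ by the sup-norm. Writing $(f\otimes g)(x,y)=f(x)g(y)$, we have $\norm{f\otimes g}=\norm f\,\norm g$.

\begin{assumption}[Truncation]\label{ass:kernel}
Let $f_j=\sqrt{\lambda_j}\,e_j$, where $\lambda_j$ and $e_j$ are the eigenvalues and continuous eigenfunctions of $r$. There is a least integer $m=d_r(\eps/2)$ such that $|r-\sum_{j\le m}f_j\otimes f_j|\le\eps/2$ everywhere. The functions $f_1,\dots,f_m$ belong to a class $\F$, and $C=C(r)=\max_{j\le m}\sup_x|f_j(x)|$.
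\end{assumption}

The spectrum serves only to name these quantities. The proof applies to any bounded measurable $f_1,\dots,f_m\in\F$ that satisfy the inequality. We suppose $m\ge1$ and $C>0$, since otherwise $\phi=0$ has error at most $\eps/2$.

\textbf{Preliminaries: classes of networks.} Let $\V_N$ be an increasing family of classes of networks with at most $N$ neurons. Placing $m$ scalar networks side by side gives a network with at most $mN$ neurons. The output layer is linear, as in every architecture considered by \citet{al}, so rescaling an output costs no neurons.

\begin{assumption}[Efficiency]\label{ass:network}
For each $t>0$ there is a least integer $N=\N_\F(t)$ such that $\inf_{g\in\V_N}\norm{f-g}\le t$ for all $f\in\F$.
\end{assumption}

\begin{theorem}[Spectral bound]\label{thm:spectral}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:network}, for $2\le p\le\infty$ there is a network $\phi$ with $\norm{r(x,y)-\ip{\phi(x)}{\phi(y)}}<\eps$ whose number of neurons is at most
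\[
d_r(\eps/2)\cdot\N_\F\Big(\frac{\eps}{4\,C(r)\,d_r(\eps/2)}\Big).
\]
For $1\le p<2$ the same holds with $5$ in place of $4$.
\end{theorem}

\begin{proof}
Let $p\ge2$ and $t=\eps/(4Cm)$. Choose $\tau$ slightly larger than $t/C$, so that $\tau/\sqrt{1+\tau^2}<t/C$, and choose $g_j\in\V_{\N_\F(t)}$ with $\norm{g_j-f_j}\le C\tau$. Put $\phi_j=g_j/\sqrt{1+\tau^2}$ and $z_j=f_j+\mathrm i\,v_j$, where $v_j=(g_j-f_j)/\tau$. Then
\[
\phi_j\otimes\phi_j-f_j\otimes f_j
=\frac{\tau(f_j\otimes v_j+v_j\otimes f_j)+\tau^2(v_j\otimes v_j-f_j\otimes f_j)}{1+\tau^2}
=\operatorname{Im}\frac{\tau\,z_j\otimes z_j}{1+\mathrm i\tau}.
\]
The triangle inequality in $L^{p/2}$ gives $\norm{z_j}^2\le\norm{f_j}^2+\norm{v_j}^2\le2C^2$. So the displayed function has norm less than $2Ct=\eps/(2m)$. Sum over $j$ and add the truncation error $\eps/2$.

Let $p<2$ and $t=\eps/(5Cm)$. If $\eps>2mC^2$, take $\phi=0$. Otherwise $mt(2C+t)\le0.48\,\eps$, so some $s>t$ has $ms(2C+s)<\eps/2$. Choose $\phi_j\in\V_{\N_\F(t)}$ within $s$ of $f_j$. Then $\norm{\phi_j\otimes\phi_j-f_j\otimes f_j}\le\norm{\phi_j-f_j}(\norm{\phi_j}+\norm{f_j})\le s(2C+s)$, and we sum as before.
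\end{proof}

The two corollaries in \citet[Section 2]{al} use $p=\infty$ and $p=2$, so they are unchanged.

\begin{remark}[The constant $4$]
The original proof bounds $|f(x)f(y)-g(x)g(y)|$ by $C(|f(x)-g(x)|+|f(y)-g(y)|)$. This omits a quadratic term, as $f=C$, $g=C+t$ shows. The rescaling above absorbs that term. The following classes are artificial, but they satisfy Assumption~\ref{ass:network} and show why we need rescaling and some restriction on $p$.

Let $\X=[-1,1]$, $r(x,y)=1+0.4xy$, $\eps=0.8$ and $\F=\{1\}$. Then $f_1=1$, $m=C=1$ and $\eps/(4Cm)=0.2$. Let $\V_2$ contain the constant $1$. If $\V_1$ consists only of the constant $1.2$, the bound allows one neuron, but the sup-norm error is $1.44-0.6>\eps$.

Next let $p=1$, let $\mu$ give masses $0.12,\,0.04,\,0.84$ to the points $-1,\,0,\,1$, and let $\V_1$ consist of all multiples of $g(x)=6-5|x|$. Since $\norm{g-1}=0.2$, the constant $4$ again allows one neuron. Put $w(x,y)=xy$ if $xy\ne0$, and $w(x,y)=-1$ otherwise. Integrating against $\mu\otimes\mu$ gives
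\begin{align*}
\textstyle\int w\,(g\otimes g)&=0.72^2-(1.2^2-0.96^2)=0,\\
\textstyle\int w\,r&=0.72^2+0.4\cdot0.96^2-(1-0.96^2)=0.80864 .
\end{align*}
As $|w|\le1$, we get $\norm{r-c\,g\otimes g}>\eps$ for every $c\in\R$.
\end{remark}

\section{Connection to reproducing kernels}

Reproducing kernels of Hilbert spaces are symmetric positive definite, so the continuous ones fall under the last sentence of Theorem~\ref{thm:main}. The kernels of reproducing kernel Banach spaces in \citet[Section 4]{al} are given by a pair of feature maps. They too are covered, and the feature space need not be a Hilbert space as it is there. We keep $\X\subset\R^d$, so that MLPs on $\X$ are defined.

\begin{corollary}\label{cor:rkbs}
Let $\W$ be a real Banach space, let $\Phi:\X\to\W$ and $\Phi^*:\X\to\W^*$ be continuous, and let $r(x,y)=\Phi^*(y)(\Phi(x))$. For every $\eps>0$ there are MLPs $\phi,\psi$, with either threshold or ReLU activations, such that $|r(x,y)-\ip{\phi(x)}{\psi(y)}|\le\eps$ on $\X\times\X$.
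\end{corollary}

\begin{proof}
The pairing of $\W$ with $\W^*$ is bounded and bilinear, so $r$ is continuous. Apply Theorem~\ref{thm:main} or Remark~\ref{rem:relu}.
\end{proof}

\section{Application: Selection by attention}

Let $(q,x_1,\dots,x_\ell)\in\X^{\ell+1}$ be a random query and context. For $\beta>0$, attention returns
\[
\mathrm{Attention}(q,x_1,\dots,x_\ell)=\sum_j\alpha_jx_j,\qquad
\alpha_j=\frac{\exp(\beta\ip{\phi(q)}{\psi(x_j)})}{\sum_k\exp(\beta\ip{\phi(q)}{\psi(x_k)})}.
\]
\citet[Section 5]{al} rank the context by a preorder that depends on $q$. Their continuity assumptions, formulated through the theorem of \citet{debreu}, provide a utility $u(q,x)$ that represents the preorder and is continuous in each variable separately. The target is $x_i$, where $i$ maximizes $u(q,x_i)$. We follow their softmax estimate, adding a step to pass from separate to joint continuity.

\begin{corollary}\label{cor:attention}
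Suppose that for each $\eps>0$ there is $\gamma_\eps>0$ such that, with probability at least $1-\eps$, we have $u(q,x_i)-u(q,x_j)>\gamma_\eps$ for all $j\ne i$. Then for every $\eps>0$ and every $\beta>0$ there are MLPs $\phi,\psi$ such that $\norm{\mathrm{Attention}(q,x_1,\dots,x_\ell)-x_i}_2<\eps$ with probability at least $1-\eps$.
\end{corollary}

\begin{proof}
A separately continuous function on $\X\times\X$ is Borel \citep[Lemma 4.51]{aliprantis}. By Lusin's theorem \citep[Theorem 2.24]{rudin}, for any finite Borel measure it agrees with a continuous function outside a set of arbitrarily small measure. Applying this to the sum of the laws of the pairs $(q,x_j)$, we get a continuous $r$ such that $r(q,x_j)=u(q,x_j)$ for all $j$ with probability at least $1-\eps/2$.

Apply Theorem~\ref{thm:main} to $\lambda r$ with accuracy $1$, where $\lambda>0$. With probability at least $1-\eps$, every $j\ne i$ has $\alpha_j\le\alpha_j/\alpha_i\le\exp(-\beta(\lambda\gamma_{\eps/2}-2))$. On this event the error is at most $D\sum_{j\ne i}\alpha_j$, which is less than $\eps$ once $\lambda$ is large enough.
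\end{proof}

\section{Discussion}

In Theorem~\ref{thm:main} the hidden layers depend only on $\X$ and $\delta$. The relation enters through the table $R$, and the choice between one encoder and two is the choice between the factorizations $R^{1/2}R^{1/2}$ and $I\cdot R$. Spectral theory is therefore unnecessary for universality. It remains useful when a few regular eigenfunctions carry most of the kernel, in which case Theorem~\ref{thm:spectral} can give far smaller networks than a grid. We have not determined for which $p\in(1,2)$ that theorem holds with the constant $4$.

\end{document}
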